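\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On Gaussian Cayley matrices and abelian sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite group of order $n$, we compare the expected spectral norm of its Gaussian Cayley matrix with a parameter built from the abelianizations of its subgroups.
This parameter determines the expected norm up to universal constants if the group is solvable, or if the expected norm is at least $\sqrt{n}\log^{1/4}n$.
For arbitrary finite groups, it does so up to a factor $O((\log n\log\log n)^{1/8})$, and this factor is optimal.
We also show that the upper bound of Bandeira, Kunisky, Mixon, and Zeng is tight up to universal constants for every finite group.
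\end{abstract}

\section{Introduction}

Let $\rho$ be the left regular representation of a finite group $G$ of order $n$, and attach an independent standard Gaussian variable $x_g$ to each $g\in G$.
The resulting \textit{Gaussian Cayley matrix} is
\[
X_G:=\sum_{g\in G}x_g\rho(g).
\]
Up to constants, the noncommutative Khintchine inequality~\cite{LPP} places $\mathbb{E}\|X_G\|$ between $\sqrt{n}$ and $\sqrt{n\log n}$.
Bandeira, Kunisky, Mixon, and Zeng~\cite{BKMZ} improved the upper bound to $\sqrt{n}\cdot m(G)$, where
\[
m(G):=\inf_{s\geq0}\bigg(s+\sum_{\pi}\frac{1}{\sqrt{d_\pi}}e^{-d_\pi s^2/2}\bigg)
\]
and the sum runs over the irreducible complex representations $\pi$ of $G$, with $d_\pi$ the degree of $\pi$.
(Representations are always counted up to isomorphism.)
They proved that this bound is tight for abelian groups and for nonabelian simple groups, which lie at opposite ends of the Khintchine range.

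What happens for the groups in between, and which feature of a group makes the norm large?
A natural suspect is a subgroup $H$ of small index whose abelianization $H/H'$ is large; this is the obstruction to expansion found by Lubotzky and Weiss~\cite{LW}.
We measure it by
\[
a(G):=\max_{H\leq G}\sqrt{\frac{1+\log|H/H'|}{[G:H]}},
\]
which lies between $1$ and $\sqrt{1+\log n}$.
Our main result gives the order of $\mathbb{E}\|X_G\|$ for every finite group, and it determines how much of the norm is explained by $a(G)$:

\begin{theorem}
\label{thm.main}
Let $G$ be any finite group of order $n\geq2$, let $s_D$ be the number of its irreducible real representations of dimension $D$, and set
\[
\mu(G):=\max_{D:\,s_D\geq1}\sqrt{\frac{2\log s_D}{D}},
\qquad
u:=2+\frac{\log n}{a(G)^4}.
\]
Then\footnote{All constants implied by $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ are universal, except for dependence indicated by a subscript.} $\mathbb{E}\|X_G\|=\sqrt{n}\,(\mu(G)+O(1))$, and
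\begin{equation}
\label{eq.main}
\sqrt{n}\cdot a(G)
\lesssim\mathbb{E}\|X_G\|
\asymp\sqrt{n}\cdot m(G)
\lesssim\sqrt{n}\cdot a(G)\cdot(u\log u)^{1/8}.
\end{equation}
In addition:
\begin{itemize}
\item[(a)]
If $G$ is solvable, then $\mathbb{E}\|X_G\|\asymp\sqrt{n}\cdot a(G)$.
\item[(b)]
If $\mathbb{E}\|X_G\|\geq\sqrt{n}\log^{1/4}n$, then $\mathbb{E}\|X_G\|\asymp\sqrt{n}\cdot a(G)$.
\item[(c)]
For all $a_0\geq1$ and $L\geq a_0^4$, each of the two outer bounds in \eqref{eq.main} is attained, up to universal constants, by some group with $a(G)\asymp a_0$ and $\log n\asymp L$.
\end{itemize}
\end{theorem}

Part~(a) extends the abelian case of~\cite{BKMZ} to all solvable groups, and part~(b) supplies a converse to that case.
Indeed, along a sequence of groups with $n\to\infty$, the expected norm has order $\sqrt{n\log n}$ precisely when there are subgroups of bounded index whose abelianizations have order $n^{\Omega(1)}$.
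By part~(c), the factor $(u\log u)^{1/8}$ cannot be improved, and the function $\log^{1/4}n$ in~(b) cannot be replaced by one of smaller order.

The assertions about $\mu(G)$ and $m(G)$ come from a short refinement of the argument in~\cite{BKMZ}; the substance of Theorem~\ref{thm.main} is the comparison with $a(G)$.
Section~2 explains what earlier work says about this comparison.
Section~3 reduces the problem to counting representations, and Section~4 carries out the count.
Section~5 constructs the extremal groups and completes the proof.
We treat random signs in Section~6, and Section~7 collects some open questions.

\section{The limits of existing bounds}

Our point of departure is the main theorem of~\cite{BKMZ}:

\begin{proposition}
\label{prop.bkmz}
Every group $G$ of finite order $n\geq2$ satisfies
\[
\sqrt{n}\lesssim\mathbb{E}\|X_G\|\lesssim\sqrt{n}\cdot m(G)\lesssim\sqrt{n\log n}.
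\]
The last three quantities are comparable when $G$ is abelian, and the first three are comparable when $G$ is nonabelian and simple.
\end{proposition}

It is shown in~\cite{BKMZ} that the refined Khintchine inequalities of~\cite{Tropp,BBvH} do not distinguish between groups of the same order.
A more recent inequality of Bandeira, Kunisky, Nizi\'{c}-Nikolac, Pesenti, and Wang does distinguish between them (Section~5.1 in~\cite{BKNPW}).
Like $m(G)$, it provides an upper bound in terms of the degrees of the irreducible representations.

To relate these degrees to subgroups, let $R_d(G)$ count the irreducible complex representations of $G$ of degree at most $d$, and write
\[
\lambda(G):=\max_{d\geq1}\frac{1+\log R_d(G)}{d},
\qquad
\alpha(G):=a(G)^2.
\]
Both parameters are at least $1$.
We will see in Lemma~\ref{lem.gaussian} that $\mathbb{E}\|X_G\|\asymp\sqrt{n\lambda(G)}$, so the task is to compare $\lambda(G)$ with $\alpha(G)$.
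One direction is an observation of Lubotzky and Martin~\cite{LM}, which we need in the following form:

\begin{lemma}
\label{lem.induce}
If $H\leq G$ has index $k$, then $1+\log R_d(H)\leq2kd\,\lambda(G)$ for every $d\geq1$.
In particular, $\alpha(G)\leq2\lambda(G)$.
\end{lemma}

\begin{proof}
By Frobenius reciprocity, each irreducible representation of $H$ of degree at most $d$ occurs in the restriction of an irreducible representation of $G$ of degree at most $kd$.
Such a restriction has at most $kd$ constituents, and so $R_d(H)\leq kd\,R_{kd}(G)$.
Taking logarithms gives the first claim, and the second is the case $d=1$.
\end{proof}

The opposite direction was studied by Sabatini~\cite{Sabatini}, following related work of Meshulam and Wigderson~\cite{MW} on monomial groups.
The best bounds we know of are due to Jezernik (Theorems~1.4 and~1.9 in~\cite{Jezernik}):

\begin{proposition}
\label{prop.jezernik}
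If a finite group $G$ is generated by $r$ elements, then for every $d\geq1$,
\[
R_d(G)\leq\exp\big((r-1)d\log d+O(rd)\big)\cdot\max_{[G:H]\leq d}|H/H'|.
\]
If $G$ is also solvable, then the first factor can be replaced by $\exp(O_r(d))$.
\end{proposition}

Since $R_d(G)\leq n$, degrees $d>\log n$ contribute at most $2$ to $\lambda(G)$.
For large $n$, Proposition~\ref{prop.jezernik} therefore gives $\lambda(G)\lesssim\alpha(G)+r\log\log n$.
It also gives a version of Theorem~\ref{thm.main}(a) with constants that depend on $r$.
This dependence can erase the entire gain over the Khintchine inequality.
For instance, the solvable group $\mathbb{F}_p^p\rtimes\mathbb{F}_p^\times$, with $\mathbb{F}_p^\times$ acting by scalars, requires $r\geq p$ generators, and so $r\log\log n\gtrsim\log n$.
Yet it has $p-1$ linear characters, and its other irreducible representations have degree $p-1$, whence $\lambda(G)\asymp\log\log n$.
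To prove Theorem~\ref{thm.main}, we need a count that makes no reference to generators of $G$.

\section{Reduction to counting representations}

We follow the block diagonalization and union bound of~\cite{BKMZ}, but we work over $\mathbb{R}$ in order to retain the leading constant.

\begin{lemma}
\label{lem.gaussian}
Every group $G$ of finite order $n\geq2$ satisfies $\mathbb{E}\|X_G\|=\sqrt{n}\,(\mu(G)+O(1))$ and
\[
\mathbb{E}\|X_G\|\asymp\sqrt{n}\,(1+\mu(G))\asymp\sqrt{n\lambda(G)}\asymp\sqrt{n}\cdot m(G).
\]
\end{lemma}

\begin{proof}
Abbreviate $\mu=\mu(G)$ and $\lambda=\lambda(G)$.
Realize each irreducible real representation $\tau$ by orthogonal matrices, and put $X_\tau:=\sum_gx_g\tau(g)$, so that $\|X_G\|=\max_\tau\|X_\tau\|$.
For unit vectors $v$ and $v'$, the matrix $\sum_g\tau(g)v(\tau'(g)v')^\top$ intertwines $\tau'$ with $\tau$, and so it vanishes if $\tau\neq\tau'$.
If $\tau=\tau'$ has dimension $D$ and $v=v'$, then this matrix is symmetric with invariant eigenspaces and trace $n$, and so it equals $(n/D)I$.
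Consequently, the matrices $X_\tau$ are independent, and $\langle w,X_\tau v\rangle$ has variance $n/D$ for all unit vectors $v,w\in\mathbb{R}^D$.

The expected maximum of $s$ independent standard Gaussian variables is at least $\sqrt{2\log s}-O(1)$.
Applying this to the top left entries of the blocks of dimension $D$ gives $\mathbb{E}\|X_G\|\geq\sqrt{n}(\mu-O(1))$.
The trivial block also gives $\mathbb{E}\|X_G\|\gtrsim\sqrt{n}$.

For the upper bound, a $\frac14$-net of the sphere of size at most $9^D$ shows that
\[
\mathbb{E}\|X_\tau\|\leq2\sqrt{n/D}\cdot\sqrt{2\log 9^{2D}}\leq6\sqrt{n}.
\]
As a function of $(x_g)_{g\in G}$, the norm $\|X_\tau\|$ is $\sqrt{n/D}$-Lipschitz.
Since $s_D\leq e^{D\mu^2/2}$, Gaussian concentration yields
\[
\mathbb{P}\big\{\|X_G\|>\sqrt{n}(6+\mu+t)\big\}
\leq\sum_{D\geq1}s_De^{-D(\mu+t)^2/2}
\leq\sum_{D\geq1}e^{-Dt^2/2}.
\]
Integrating over $t\geq1$ gives $\mathbb{E}\|X_G\|\leq\sqrt{n}(\mu+O(1))$.

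Next, the complexification of an irreducible real representation is either irreducible or a sum of two irreducibles of equal degree, and each complex irreducible arises from exactly one real irreducible.
Hence $s_D\leq R_D(G)$ and $R_d(G)\leq2\sum_{D\leq2d}s_D\leq4de^{d\mu^2}$, which shows that $\lambda\asymp1+\mu^2$.
Finally, the choice $s=2\sqrt{\lambda}$ gives
\[
m(G)\leq2\sqrt{\lambda}+\sum_{d\geq1}e^{\lambda d}e^{-2\lambda d}\lesssim\sqrt{\lambda},
\]
while $\sqrt{n}\cdot m(G)\gtrsim\mathbb{E}\|X_G\|$ by Proposition~\ref{prop.bkmz}.
\end{proof}

\section{Sharp counts using abelian sections}

In this section, $G$ is a fixed group of order $n$, and we abbreviate $\alpha=\alpha(G)$ and $\lambda=\lambda(G)$.
We aim to bound $\lambda$ from above, so we may assume $n\geq100$, and we put $\delta:=(\log\log n)^2$.
The letter $H$ always denotes a subgroup of $G$ of index $k$.
Thus, the abelianization of a subgroup of index $j$ in $H$ has order at most $e^{\alpha kj}$.

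As in~\cite{Jezernik}, we describe an irreducible representation by a subgroup, a primitive projective representation of that subgroup, and a lift.
We will count the first two of these by means of chief factors and cocycles.
The classification of finite simple groups enters only through the following three facts, none of which is needed for solvable groups; see \cite{Collins}, \cite{Atlas}, and \cite{LMM}, respectively.

\begin{proposition}
\label{prop.cfsg}
The following hold for every $t\geq2$.
\begin{itemize}
\item[(a)]
Each finite subgroup of $\operatorname{GL}_t(\mathbb{C})$ has an abelian normal subgroup of index at most $\exp(O(t\log t))$.
\item[(b)]
The Schur multiplier of a nonabelian finite simple group $S$ has order at most $|S|$.
\item[(c)]
Each primitive permutation group of degree $t$ is generated by $O(\log t)$ elements.
\end{itemize}
\end{proposition}

Let $V$ be an irreducible $\mathbb{F}_pH$-module of order $v$.
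We call $V$ \textit{symplectic} if it carries an invariant nondegenerate alternating form.
We write $C$ for the kernel of the action, $K:=H/C$, and $E:=\operatorname{End}_H(V)$, which is a field of order at most $v$.
The $H$-equivariant homomorphisms $C\to V$ form a vector space over $E$, and we fix a basis $f_1,\ldots,f_\ell$.
The map
\begin{equation}
\label{eq.onto}
f:=(f_1,\ldots,f_\ell)\colon C\to V^\ell
\end{equation}
is onto.
Otherwise, its image would be annihilated by a nonzero module map $V^\ell\to V$, contradicting linear independence.

Let $Z^1(H,V)$ be the group of \textit{cocycles}, that is, maps $z\colon H\to V$ with $z(gh)=z(g)+gz(h)$.
Each cocycle restricts to an equivariant homomorphism $C\to V$.
A cocycle that vanishes on $C$ is determined by its values on generators of $K$, and $\log_2|K|\leq\log_2^2v$ generators suffice.
Therefore,
\begin{equation}
\label{eq.vanish}
\log\big|\{z\in Z^1(H,V):z|_C=0\}\big|\lesssim\log^3v.
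\end{equation}

\begin{lemma}
\label{lem.cocycles}
Every irreducible $\mathbb{F}_pH$-module $V$ of order $v$ satisfies $\log|Z^1(H,V)|\lesssim\alpha kv$.
If $H$ is solvable and $V$ is symplectic, then $\log|Z^1(H,V)|\lesssim\alpha k\sqrt{v}$.
\end{lemma}

\begin{proof}
Take a nonzero linear functional $\xi$ on $V$, with stabilizer $H_\xi\geq C$.
For each cocycle $z$, the map $\xi\circ z$ restricts to a homomorphism $H_\xi\to\mathbb{F}_p$, which depends additively on $z$.
If this homomorphism is zero, then $z(C)$ is a submodule contained in $\ker\xi$, and so $z|_C=0$.
By~\eqref{eq.vanish},
\begin{equation}
\label{eq.orbit}
\log|Z^1(H,V)|\leq\alpha k[H:H_\xi]+O(\log^3v).
\end{equation}
The first claim follows from $[H:H_\xi]<v$.
For the second claim, let $\omega$ be the invariant form, and consider two cases.

\medskip
\noindent
\textbf{Case I:} $K$ permutes the summands of a decomposition $V=V_1\oplus\cdots\oplus V_j$ with $j\geq2$ nonzero terms.
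By irreducibility, each summand has order $v^{1/j}$.
Take $\xi=\omega(x,\cdot)$ with $0\neq x\in V_1$.
Since $2\leq j\leq\log_2v$, we have $[H:H_\xi]\leq jv^{1/j}\lesssim\sqrt{v}$, and \eqref{eq.orbit} applies.

\medskip
\noindent
\textbf{Case II:} There is no such decomposition.
By \eqref{eq.vanish} and \eqref{eq.onto},
\[
\log|Z^1(H,V)|\leq\ell\log|E|+O(\log^3v),
\qquad
\ell\log v\leq\log|C/C'|\leq\alpha k|K|.
\]
It therefore suffices to show that
\begin{equation}
\label{eq.order}
|K|\lesssim\sqrt{v}\cdot\dim_EV.
\end{equation}
We use the classical analysis of primitive solvable linear groups~\cite{Suprunenko}.
Let $A$ be maximal among the abelian normal subgroups of $K$.
Since $K$ permutes the isotypic components of $V$ under $A$, there is only one, and so $A$ spans a field $F\subseteq\operatorname{End}(V)$.
In particular, $A$ is cyclic.
Put $q:=|F|$ and $r:=\dim_FV$.
The adjoint with respect to $\omega$ inverts each element of $A$, and so it restricts to an automorphism of $F$ of order at most $2$.
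If this automorphism is trivial, then $|A|\leq2$, and otherwise, it is $x\mapsto x^{\sqrt{q}}$.
Either way, $|A|\leq\sqrt{q}+1$.
Let $B$ be the centralizer of $A$ in $K$.
Then $K/B$ acts faithfully on $F$ by field automorphisms, and so $[K:B]\leq\log_2q$.

If $r=1$, then $F$ is its own centralizer in $\operatorname{End}(V)$.
Hence $B$ is abelian, $B=A$, and $E$ is the fixed field of $K/A$.
This gives $\dim_EV=[K:A]$, and \eqref{eq.order} follows from $|A|\leq\sqrt{v}+1$.

If $r\geq2$, let $N$ be maximal among the normal subgroups of $K$ for which $A\leq N\leq B$ and $N/A$ is abelian.
The center of $N$ is $A$, by the maximality of $A$.
The centralizer of $N$ in $K$ is also $A$.
Indeed, it would otherwise contain, by solvability, a normal subgroup $M>A$ of $K$ with $M/A$ abelian.
Then $MN/A$ is abelian, which places $M$ in the center of $N$, a contradiction.

Now $N$ acts on $\operatorname{End}_F(V)$ by conjugation, and coset representatives of $A$ in $N$ are simultaneous eigenvectors with distinct characters $N\to A\leq F^\times$.
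They are thus linearly independent, and so $|N/A|\leq r^2$.
Moreover, $B/A$ acts faithfully on $N$ while fixing $A$ pointwise, whence
\[
|B/A|\leq|\operatorname{Aut}(N/A)|\cdot|\operatorname{Hom}(N/A,A)|\leq r^{4\log_2r}\cdot r^2\lesssim2^{r/2-1}.
\]
Altogether, $|K|\lesssim(\sqrt{q}+1)(\log_2q)\,2^{r/2-1}\lesssim q^{r/2}=\sqrt{v}$, which proves \eqref{eq.order}.
\end{proof}

We also need to count the modules themselves.
Let $\nu(H,v)$ be the number of isomorphism classes of modules of order $v$ that occur as abelian chief factors of $H$, and put
\[
\eta:=\max_{H\leq G}\,\max_{v\geq2}\frac{\log(1+\nu(H,v))}{[G:H]\sqrt{v}}.
\]
By the Jordan--H\"{o}lder theorem, $H$ has at most $\log_2n$ chief factors up to $H$-equivariant isomorphism.
In particular, $\eta\lesssim\delta$.
For solvable groups, we instead use a bound that can be absorbed at the end of the argument.

\begin{lemma}
\label{lem.modules}
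If $G$ is solvable, then $\eta\leq\epsilon\lambda+O_\epsilon(\alpha)$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Write $v=p^j$.
Nonisomorphic irreducible $\mathbb{F}_pH$-modules have no common constituent over the algebraic closure.
By the Fong--Swan theorem~\cite{Serre}, each irreducible Brauer character of a solvable group lifts to an irreducible complex character.
Hence $\nu(H,v)\leq R_j(H)$, and Lemma~\ref{lem.induce} gives $\log(1+\nu(H,v))\leq2\lambda k\log_2v$.
This is at most $\epsilon\lambda k\sqrt{v}$ once $v$ exceeds a constant depending on $\epsilon$.

For the remaining $v$, put $J:=v^v$.
The kernel of a module of order $v$ has index at most $J$ in $H$.
By solvability, it can be reached from $H$ in $J$ steps, each of which passes to the kernel of a (possibly trivial) linear character.
Each step offers at most $e^{\alpha kJ}$ choices, and the final quotient has at most $J$ irreducible modules over $\mathbb{F}_p$.
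Thus, $\nu(H,v)\leq Je^{\alpha kJ^2}$.
\end{proof}

Next, we count maximal subgroups through chief factors, in the manner of Lubotzky~\cite{Lubotzky}.

\begin{lemma}
\label{lem.maximal}
If $G$ is solvable, then $H$ has at most $\exp(O((\alpha+\eta)kj))$ maximal subgroups of index $j$.
For arbitrary $G$ and $j\leq\log n$, it has at most $\exp(O((\alpha+\delta)kj))$.
\end{lemma}

\begin{proof}
Let $Q$ be the primitive permutation group induced by $H$ on the cosets of such a subgroup $M$.
If $Q$ has an abelian minimal normal subgroup $V$, then $V$ acts regularly.
Identify the cosets with $V$ so that $M$ corresponds to $0$.
Then $h\in H$ acts by $x\mapsto hx+z(h)$ for some cocycle $z$, and $M=z^{-1}(0)$.
By Lemma~\ref{lem.cocycles}, there are at most $\nu(H,j)\exp(O(\alpha kj))$ such $M$.
This settles the solvable case.

Suppose instead that all minimal normal subgroups of $Q$ are nonabelian.
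A primitive group has at most two minimal normal subgroups~\cite{DM}, and here their product has trivial centralizer.
The kernel of $H\to Q$ is therefore the intersection of the centralizers of at most two chief factors of $H$, which leaves at most $\log_2^2n$ possibilities.
Given the kernel, Proposition~\ref{prop.cfsg}(c) leaves at most $(j!)^{O(\log j)}$ actions of $Q$ on $j$ points.
Since $\log^2j\leq\delta$, there are $\exp(O(\delta j))$ such $M$.
\end{proof}

A \textit{projective representation} of degree $t$ is a homomorphism $\theta\colon H\to\operatorname{PGL}_t(\mathbb{C})$, and we count these up to conjugacy.
Its \textit{multiplier} in $H^2(H,\mathbb{C}^\times)$ is additive under tensor products, and it vanishes when $\theta$ lifts to a linear representation.
We call $\theta$ \textit{primitive} if $\theta(H)$ permutes the summands of no decomposition of $\mathbb{C}^t$ into two or more nonzero subspaces.
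We call $\theta$ \textit{basic} if $t\geq2$ and some minimal normal subgroup of $\theta(H)$ acts irreducibly.
The next lemma is a standard consequence of Clifford theory~\cite{Clifford}.

\begin{lemma}
\label{lem.tensor}
Every primitive projective representation of degree at least $2$ is a tensor product of basic ones.
\end{lemma}

\begin{proof}
Let $N$ be a minimal normal subgroup of $\theta(H)$, and let $\tilde{N}$ be its preimage in $\operatorname{SL}_t(\mathbb{C})$.
By primitivity, $\tilde{N}$ has a single isotypic component.
So $\mathbb{C}^t=W_1\otimes W_2$, where $\tilde{N}$ acts irreducibly on $W_1$ and trivially on $W_2$.
Since $\theta(H)$ normalizes the span $\operatorname{End}(W_1)\otimes I$ of $\tilde{N}$, we have $\theta=\theta_1\otimes\theta_2$ for projective representations $\theta_i$ on $W_i$.
The group $N$ embeds in $\theta_1(H)$ as a minimal normal subgroup, and so $\theta_1$ is basic.
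Also, $\theta_2$ is primitive, since a decomposition of $W_2$ induces one of $\mathbb{C}^t$.
The claim follows by induction on the degree.
\end{proof}

As we will see, prescribing the multiplier of a basic representation imposes quadratic conditions on a cocycle.
The following lemma exploits these conditions.
It is related to known lower bounds on the dimension of the space of low-degree polynomials restricted to a subset of $\mathbb{F}_2^\ell$; see~\cite{BHL}.

\begin{lemma}
\label{lem.quadratic}
Let $E$ be a field of order $q$ with an automorphism $x\mapsto\bar{x}$, and for a vector $x$ over $E$, let $\Phi(x)$ denote the matrix $(\bar{x}_ix_j)_{i,j}$.
Take $X\subseteq E^\ell$ and $w\geq2$.
If the differences $\Phi(x)-\Phi(y)$ with $x,y\in X$ generate an additive group of order at most $w$, then
\[
|X|\leq(\ell+1)q^2\exp\big(2\sqrt{\log w\log q}\big).
\]
\end{lemma}

\begin{proof}
We may assume $X$ is nonempty.
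Let $X_j$ be the projection of $X$ onto the first $j$ coordinates, so that $|X_0|=1$, and let $W_j$ be the additive group generated by the differences $\Phi(x)-\Phi(y)$ with $x,y\in X_j$.
Let $Y_j$ consist of the points of $X_{j-1}$ with at least two extensions in $X_j$.
Then
\begin{equation}
\label{eq.growth}
|X_j|\leq\min\big\{q|X_{j-1}|,\ |X_{j-1}|+q|Y_j|\big\}.
\end{equation}
Deleting the last row and column maps $W_j$ onto $W_{j-1}$.
If $y\in Y_j$ has distinct extensions $(y,b)$ and $(y,b')$, then $\Phi(y,b)-\Phi(y,b')$ lies in the kernel of this map, and its last column begins with $(b-b')\bar{y}$.
This determines $y$ up to a nonzero scalar, and so $|W_j|\geq|W_{j-1}|\cdot\max\{1,|Y_j|/q\}$.

Put $s:=\sqrt{\log w\log q}$.
It follows that $|Y_j|\geq qe^s$ for at most $(\log w)/s=s/\log q$ indices $j$.
Using the first bound in \eqref{eq.growth} for these indices and the second for the others gives $|X|\leq e^s(1+\ell q^2e^s)$.
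\end{proof}

\begin{lemma}
\label{lem.basic}
Consider the basic projective representations of $H$ of degree $t$.
\begin{itemize}
\item[(a)]
If $G$ is solvable, there are at most $\exp(O((\alpha+\eta)kt))$ of them.
\item[(b)]
If $t\leq\log n$, there are at most $\exp(O(\delta t+\alpha kt^2))$ of them.
\item[(c)]
If $t\leq\log n$, at most $\exp(O(\delta t+\sqrt{\log n\log t}))$ of them have any prescribed multiplier.
\end{itemize}
\end{lemma}

\begin{proof}
Fix one chief factor of $H$ from each equivariant isomorphism class.
For each basic $\theta$, one of these factors $V$ admits a faithful irreducible projective representation $\iota\colon V\to\operatorname{PGL}_t(\mathbb{C})$ such that
\begin{equation}
\label{eq.compatible}
\theta(h)\iota(x)\theta(h)^{-1}=\iota(h\cdot x),
\qquad h\in H,\ x\in V.
\end{equation}
It suffices to count the pairs $(V,\iota)$ with $\iota$ taken up to conjugacy, and then the homomorphisms $\theta$ that satisfy \eqref{eq.compatible}.
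By Schur's lemma, taking commutators of lifts embeds the centralizer of $\iota(V)$ in $\operatorname{PGL}_t(\mathbb{C})$ into $\operatorname{Hom}(V,\mathbb{C}^\times)$.

\medskip
\noindent
\textbf{Case I:} $V$ is nonabelian.
Then $V$ is a direct power of a nonabelian simple group.
The centralizer of $\iota(V)$ is trivial, and so $(V,\iota)$ determines $\theta$.
Applying Proposition~\ref{prop.cfsg}(a) to the preimage of $\iota(V)$ in $\operatorname{SL}_t(\mathbb{C})$ gives $\log|V|\lesssim t\log t$.
Each $\iota$ lifts to an irreducible representation of the Schur cover of $V$, which has order at most $|V|^2$ by Proposition~\ref{prop.cfsg}(b).
This case thus contributes at most $(\log_2n)\exp(O(t\log t))$ representations.
That is $\exp(O(\delta t))$ in (b) and (c), and the case does not occur in (a).

\medskip
\noindent
\textbf{Case II:} $V$ is an irreducible $\mathbb{F}_pH$-module.
Recall that taking commutators of lifts identifies the Schur multiplier of an elementary abelian $p$-group with its space of alternating forms.
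The form $\omega$ associated with $\iota$ is invariant by \eqref{eq.compatible}, and it is nondegenerate by Schur's lemma.
The corresponding twisted group algebra of $V$ is then a full matrix algebra.
Hence $|V|=t^2$, and $\omega$ determines $\iota$ up to conjugacy.
An invariant form is a module map $V\to V^*$, which is determined by the image of one nonzero vector.
So there are at most $t^2\nu(H,t^2)$ pairs $(V,\iota)$.

Fix such a pair.
The centralizer of $\iota(V)$ has order at most $|V|$, and so it equals $\iota(V)$.
Any two solutions of \eqref{eq.compatible} are therefore related by $\theta'(h)=\iota(z(h))\theta(h)$, where $z\in Z^1(H,V)$.
Parts (a) and (b) now follow from Lemma~\ref{lem.cocycles} and the bounds $\nu(H,t^2)\leq e^{\eta kt}$ and $\nu(H,t^2)\leq\log_2n$.

For (c), we use the notation of \eqref{eq.onto}.
Each solution $\theta$ maps $C$ equivariantly into the centralizer $\iota(V)$, and so $\theta|_C=\iota\circ\sum_ix_if_i$ for a unique $x\in E^\ell$.
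By \eqref{eq.vanish}, each $x$ arises from at most $\exp(O(\log^3t))$ solutions.
Let $X$ be the set of vectors that arise from solutions with the prescribed multiplier.
The adjoint with respect to $\omega$ restricts to an automorphism $b\mapsto\bar{b}$ of $E$.
The multiplier of $\theta|_C$ is the pullback under $f$ of the class in $H^2(V^\ell,\mathbb{C}^\times)$ with alternating form
\[
(y,y')\mapsto\omega\Big(\sum_ix_iy_i,\sum_jx_jy_j'\Big)=\sum_{i,j}\omega(y_i,\bar{x}_ix_jy_j').
\]
This form is the image of $\Phi(x)$ under an injective additive map from $E^{\ell\times\ell}$ to the bilinear forms on $V^\ell$.
Hence, the group generated by the differences $\Phi(x)-\Phi(x')$ with $x,x'\in X$ embeds in the kernel of $f^*\colon H^2(V^\ell,\mathbb{C}^\times)\to H^2(C,\mathbb{C}^\times)$.
Since $f$ is onto, the inflation--restriction sequence
\[
\operatorname{Hom}(\ker f,\mathbb{C}^\times)^C\longrightarrow H^2(V^\ell,\mathbb{C}^\times)\xrightarrow{\ f^*\ }H^2(C,\mathbb{C}^\times)
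\]
is exact, and so $|\ker f^*|\leq n$.
We apply Lemma~\ref{lem.quadratic} with $w=n$, $q\leq t^2$, and $\ell\leq\log_2n$ to get $|X|\leq\exp(O(\delta t+\sqrt{\log n\log t}))$.
Multiplying by $t^2(\log_2n)\exp(O(\log^3t))$ proves (c).
\end{proof}

We can now assemble the count.

\begin{lemma}
\label{lem.count}
It holds that $\lambda\lesssim\alpha(u\log u)^{1/4}$.
If $G$ is solvable, then $\lambda\lesssim\alpha$.
\end{lemma}

\begin{proof}
Each irreducible representation of $G$ of degree $d$ is induced from a primitive representation $\psi$ of a subgroup $H$.
If $H$ has index $k$ and $\psi$ has degree $t$, then $d=kt$.
Choose a chain $G=H_0>\cdots>H_r=H$ in which each term is maximal in its predecessor, and put $k_i:=[G:H_i]$.
By Lemma~\ref{lem.tensor}, the projectivization of $\psi$ is a tensor product of basic factors $\theta_1,\ldots,\theta_s$ of degrees $t_1\geq\cdots\geq t_s\geq2$.
(If $t=1$, there are no factors, and the corresponding terms below are omitted.)

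There are at most $4^d$ choices for the sequences $(k_i)$ and $(t_i)$, since both the $k_i$ and the partial products of the $t_i$ form subsets of $\{1,\ldots,d\}$.
Fix these sequences.
The $k_i$ at least double at each step, and a sum of integers exceeding $1$ is at most their product.
Therefore,
\begin{equation}
\label{eq.sums}
\sum_ik_i\leq2k,
\qquad
\sum_it_i\leq t,
\qquad
\sum_{i\geq2}t_i^2\leq t_1\sum_{i\geq2}t_i\leq t.
\end{equation}
Once $H$ and the $\theta_i$ are chosen, $\psi$ is determined up to a linear character of $H$, which leaves at most $e^{\alpha k}$ choices.

\medskip
\noindent
\textbf{Case I:} $G$ is solvable.
By \eqref{eq.sums}, Lemma~\ref{lem.maximal} allows $\exp(O((\alpha+\eta)k))$ chains, and Lemma~\ref{lem.basic}(a) allows $\exp(O((\alpha+\eta)kt))$ tuples of factors for each chain.
Summing over degrees gives $\log R_d(G)\lesssim(\alpha+\eta)d$.
Thus, $\lambda\leq c(\alpha+\eta)$ for a universal constant $c$.
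Lemma~\ref{lem.modules} with $\epsilon=1/(2c)$ now gives $\lambda\leq\lambda/2+O(\alpha)$.

\medskip
\noindent
\textbf{Case II:} $G$ is arbitrary.
As noted in Section~2, we may assume $d\leq\log n$.
By \eqref{eq.sums} and Lemmas~\ref{lem.maximal} and~\ref{lem.basic}(b), there are $\exp(O((\alpha+\delta)d))$ choices for the chain and for $\theta_2,\ldots,\theta_s$.
Since $\psi$ is a linear representation, these choices prescribe the multiplier of $\theta_1$.
By Lemma~\ref{lem.basic}(b) and~(c), together with $kt_1\leq d$ and $\log n\leq\alpha^2u$, there are $\exp(O((\delta+\alpha\beta)d))$ choices for $\theta_1$, where
\[
\beta:=\min\bigg\{t_1,\frac{\sqrt{u\log t_1}}{t_1}\bigg\}.
\]
Put $T:=(u\log u)^{1/4}>1$.
If $t_1\leq2T$, then $\beta\leq2T$.
Otherwise, since $\sqrt{\log x}/x$ decreases for $x\geq2$, we have $\beta\leq\sqrt{u\log(2T)}/(2T)\lesssim T$.
Finally, $\delta\lesssim\log^{1/4}n\leq\alpha u^{1/4}\lesssim\alpha T$.
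Summing over degrees gives $\log R_d(G)\lesssim\alpha Td$, as required.
\end{proof}

\section{Extremal groups from the Weil representation}

The proof of Lemma~\ref{lem.count} indicates where to look for equality: we want many copies of a symplectic module whose nonzero vectors form a single orbit.
Fix a prime $p\geq5$ and an integer $\ell\geq1$.
For $x,y\in\mathbb{F}_p^\ell$, write $x*y:=\frac12(xy^\top+yx^\top)$.
Let $P$ be the group of triples $(x,y,S)$, where $x,y\in\mathbb{F}_p^\ell$ and $S\in\mathbb{F}_p^{\ell\times\ell}$ is symmetric, with product
\[
(x,y,S)(x',y',S'):=(x+x',\,y+y',\,S+S'+x*y'-y*x').
\]
The commutator of $(x,0,S)$ and $(0,y,S')$ is $(0,0,2x*y)$, and so $P'$ consists of all triples $(0,0,S)$.
The group $\Gamma:=\operatorname{SL}_2(\mathbb{F}_p)$ acts on $P$ by automorphisms, taking linear combinations of $x$ and $y$ and fixing $S$.
As a $\Gamma$-module, $P/P'$ is a sum of $\ell$ copies of $\mathbb{F}_p^2$.
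We put $G_{p,\ell}:=P\rtimes\Gamma$.

\begin{lemma}
\label{lem.example}
The group $G=G_{p,\ell}$ satisfies
\[
\log|G|\asymp\ell^2\log p,
\qquad
\lambda(G)\gtrsim\frac{\ell\log p}{p},
\qquad
\alpha(G)\asymp1+\frac{\ell\log p}{p^2}.
\]
\end{lemma}

\begin{proof}
The first claim is immediate.
For the second, $G_{p,1}$ is the semidirect product of the Heisenberg group with $\Gamma$.
Its Weil representation~\cite{Gerardin} is irreducible of degree $p$, and it sends $(0,0,S)$ to the scalar $e^{2\pi\mathrm{i}S/p}$.
For each nonzero $w\in\mathbb{F}_p^\ell$, the map $(x,y,S)\mapsto(w^\top x,w^\top y,w^\top Sw)$ extends to a surjection $G\to G_{p,1}$.
The pullback of the Weil representation determines $ww^\top$, and hence $w$ up to sign.
Thus, $R_p(G)\geq(p^\ell-1)/2$.

For the third claim, the subgroup generated by $P$ and the shears $(x,y)\mapsto(x+by,y)$ has index $p^2-1$, and the coordinate $y$ maps it onto $\mathbb{F}_p^\ell$.
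This gives the lower bound on $\alpha(G)$.
For the upper bound, take $H\leq G$ of index $k$, let $\Delta$ be its image in $\Gamma$, and put $Q:=H\cap P$.
Then $k=[\Gamma:\Delta][P:Q]$.
Since $\Gamma$ is generated by elements of order $p$, its proper subgroups have index at least $p$.

\medskip
\noindent
\textbf{Case I:} $k<p^2-1$.
If $Q\neq P$, then $[P:Q]=p$ and $\Delta=\Gamma$.
But then $Q$ contains $P'$, and $Q/P'$ is a $\Gamma$-invariant hyperplane in a sum of irreducible modules of dimension $2$, which is impossible.
So $H=P\rtimes\Delta$.
Since $\Gamma$ is transitive on the $p^2-1$ nonzero linear functionals on $\mathbb{F}_p^2$, none of them is fixed by $\Delta$.
Hence $P\leq H'$ and $H/H'\cong\Delta/\Delta'$.
This group is trivial if $\Delta=\Gamma$, and otherwise it has order at most $p^3\leq k^3$.
Either way, $1+\log|H/H'|\lesssim k$.

\medskip
\noindent
\textbf{Case II:} $k\geq p^2-1$.
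Write $[P:Q]=p^j\leq k$.
The vectors $x$ for which both $(x,0)$ and $(0,x)$ lie in the image of $Q$ in $P/P'$ form a subspace $U\leq\mathbb{F}_p^\ell$ of codimension at most $2j$.
Then $Q'$ contains $(0,0,x*y)$ for all $x,y\in U$, and so $[P':Q']\leq p^{2j\ell}$.
Consequently,
\[
|H/H'|\leq|\Delta|\cdot[P:Q']\leq p^{3+2\ell+2j\ell},
\qquad
\frac{1+\log|H/H'|}{k}\lesssim\frac{\ell\log k}{k}\lesssim\frac{\ell\log p}{p^2}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Lemma~\ref{lem.gaussian} gives the assertions about $\mu(G)$ and $m(G)$, as well as $\mathbb{E}\|X_G\|\asymp\sqrt{n\lambda(G)}$.
Lemmas~\ref{lem.induce} and~\ref{lem.count} then give \eqref{eq.main} and (a).

For (b), note that $\log^{1/4}n=a(G)(u-2)^{1/4}$.
The hypothesis and \eqref{eq.main} imply $(u-2)^{1/4}\lesssim(u\log u)^{1/8}$, and so $u\lesssim1$.
The outer bounds in \eqref{eq.main} are then comparable.

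For (c), put $u_0:=2+L/a_0^4$.
Choose a prime $p\geq5$ with $p\asymp(u_0\log u_0)^{1/4}$, and put $\ell:=\lceil a_0^2p^2/\log p\rceil$.
By Lemma~\ref{lem.example}, the group $G=G_{p,\ell}$ has $a(G)\asymp a_0$ and
\[
\log n\asymp\frac{a_0^4p^4}{\log p}\asymp a_0^4u_0\asymp L.
\]
Hence $u\asymp u_0$ and $\lambda(G)\gtrsim a_0^2p\asymp a(G)^2(u\log u)^{1/4}$, and so $G$ attains the upper bound in \eqref{eq.main}.

For the lower bound, take $G=(\mathbb{Z}/2\mathbb{Z})^j\times\operatorname{SL}_2(\mathbb{F}_p)$, where $j:=\lceil a_0^2\rceil$ and now $p\geq5$ is a prime with $\log p\asymp L$.
Then $\log n\asymp L$ and $\alpha(G)\gtrsim j$.
Nontrivial irreducible representations of $\operatorname{SL}_2(\mathbb{F}_p)$ have degree at least $(p-1)/2$.
Thus, $R_d(G)=2^j$ for $d<(p-1)/2$, and $R_d(G)\leq2^jp^3$ for all $d$.
This gives $\lambda(G)\lesssim j$, and so $\lambda(G)\asymp\alpha(G)\asymp a_0^2$ by Lemma~\ref{lem.induce}.
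\end{proof}

\section{An application to random signs}

The group case of the matrix Spencer conjecture asks for signs $\epsilon_g$ such that $\|\sum_g\epsilon_g\rho(g)\|\lesssim\sqrt{n}$.
Such signs are now known to exist for every finite group~\cite{BB,AS}.
For nonabelian simple groups, uniformly random signs already suffice~\cite{BKMZ}.
The following result shows that Theorem~\ref{thm.main} governs the performance of random signs in general:

\begin{theorem}
\label{thm.signs}
Let $G$ be a finite group of order $n\geq2$, and let $\{\epsilon_g\}_{g\in G}$ be independent uniform signs.
Then
\[
\mathbb{E}\bigg\|\sum_{g\in G}\epsilon_g\rho(g)\bigg\|\asymp\mathbb{E}\|X_G\|.
\]
In particular, for a family of solvable groups, the left-hand side is at most a constant multiple of $\sqrt{n}$ if and only if there is a constant $c$ such that $|H/H'|\leq c^{[G:H]}$ for every member $G$ and every $H\leq G$.
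\end{theorem}

\begin{proof}
Write $Y:=\sum_g\epsilon_g\rho(g)$.
As in~\cite{BKMZ}, averaging over the magnitudes $|x_g|$ inside the norm gives $\mathbb{E}\|Y\|\leq\sqrt{\pi/2}\cdot\mathbb{E}\|X_G\|$.
For the reverse inequality, we use Talagrand's minoration for Bernoulli processes~\cite{Talagrand}: if $y_1,\ldots,y_s\in[-1,1]^n$ have pairwise Euclidean distances at least $b$, then
\[
\mathbb{E}\max_i\langle\epsilon,y_i\rangle\gtrsim\min\big\{b\sqrt{\log s},\,b^2\big\}.
\]
Fix $D$ with $s_D\geq1$, and consider the vectors $(\tau(g)_{11})_{g\in G}$, where $\tau$ ranges over the irreducible real representations of dimension $D$.
By the proof of Lemma~\ref{lem.gaussian}, they are orthogonal and have length $b:=\sqrt{n/D}$.
Each $\tau$ occurs in $\rho$, and so $\log s_D\leq s_D\leq b^2$.
Hence $\mathbb{E}\|Y\|\gtrsim b\sqrt{\log s_D}$.
Since the columns of $Y$ have length $\sqrt{n}$, we obtain $\mathbb{E}\|Y\|\gtrsim\sqrt{n}(1+\mu(G))\asymp\mathbb{E}\|X_G\|$.
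The last claim follows from Theorem~\ref{thm.main}(a).
\end{proof}

\section{Discussion}

For solvable groups, the order of the expected norm of the Gaussian Cayley matrix can be read from abelian sections, with no knowledge of the character table.
For arbitrary groups, \eqref{eq.main} implies
\[
a(G)\lesssim\tfrac{1}{\sqrt{n}}\mathbb{E}\|X_G\|\lesssim a(G)+\log^{1/4}n.
\]
The groups $G_{p,\ell}$ with $\ell\asymp p^2/\log p$ may be useful tests for matrix concentration inequalities.
They have $a(G)\asymp1$, and yet their expected norm has order $\sqrt{n}\,(\log n\log\log n)^{1/8}$.

Outside the solvable case, our description of the families with $\mathbb{E}\|X_G\|\asymp\sqrt{n}$ is in terms of representations: they are the families in which $\mu(G)$ is bounded.
Theorem~\ref{thm.main}(c) shows that $a(G)$ alone cannot identify them.
In particular, the estimate of~\cite{BKMZ} for simple groups rests on their character degrees, and it does not follow from our upper bound in terms of $a(G)$.
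Is there a structural criterion that covers solvable and simple groups at once?
We also do not know whether the exponent $1/8$ in \eqref{eq.main} can be obtained without the classification of finite simple groups.

\end{document}
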